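# The Optimal Rate for Estimating Seller Risk Aversion in Ascending Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gimenes, Qi and Srisuma (2026) estimate a seller's risk-aversion parameter from $L$ ascending auctions with an error of order $L^{-1/2}$, using a linear quantile model for valuations. We show that their model typically permits far greater precision. If the quantile coefficients have $s+1\ge2$ derivatives, then under design and rank conditions we attain an error of order $L^{-(s+1/2)}$. This rate is locally minimax with two or more continuous covariates, and minimax up to a logarithmic factor with one. For CARA or CRRA utility and continuous covariates, the rank conditions fail only in location–scale models. The rate $L^{-1/2}$ is unimprovable only for CARA with a location model and CRRA with a scale model.

## 1 Introduction

A seller who dislikes risk sets lower reserve prices than a risk-neutral one, and may rank auction formats differently (Waehrer, Harstad and Rothkopf, 1998; Hu, Matthews and Zou, 2010). Advice on auction design therefore depends on her risk attitude, and it matters how precisely data can reveal it.

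Gimenes, Qi and Srisuma (2026, GQS hereafter) gave the first estimator of this attitude and, as far as we know, the best available one. Their model has a parametric utility function, a linear quantile specification for valuations, and reserve prices that solve the seller's first-order condition (FOC) exactly. Their main result, Theorem 2, states that a two-step estimator based on $L$ auctions is $\sqrt L$-asymptotically normal with positive variance.

We show that this rate is far from optimal, and we find the optimal one. When the quantile coefficients have $s+1$ derivatives, our estimator satisfies
$$\hat\theta-\theta_0=O_p\big(L^{-(s+1/2)}\big).$$
With three derivatives, the fewest that the theorem of GQS allows, the error falls from $L^{-1/2}$ to $L^{-5/2}$. For CARA and CRRA utility with continuous covariates, our results cover three exhaustive cases.

| Valuation quantiles over the range of screening levels | Estimation error |
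|---|---|
| Not location–scale | $L^{-(s+1/2)}$, which is optimal (up to logarithms with one covariate) |
| Location–scale, other than the next case | At most $L^{-1}\log L$ |
| Location with CARA, or scale with CRRA | No estimator improves on $L^{-1/2}$ |

The gain has a simple source. Given the risk parameter, each reserve price reveals the bidders' hazard rate at one point without error. A wrong parameter produces hazard rates that no linear quantile model can generate. Precision is thus limited by interpolation between sample points, and the winning bids serve only to localize the parameters.

We add conditions on the distribution of reserve prices and rank conditions, which GQS do not state. Our results rely on the exact FOC, which is their Assumption S1(i). We obtain confidence sets but no limiting distribution.

Section 2 presents the model. Section 3 constructs a first-stage estimator, and Section 4 corrects it to reach the optimal rate. Section 5 gives lower bounds and Section 6 concludes. All proofs are in the Appendix.

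### Background Literature

Identification from winning bids follows Athey and Haile (2002). Quantile regression for auctions was developed by Gimenes (2017) and Gimenes and Guerre (2022). Zincenko (2026) gives root-$L$ inference on expected revenue for a risk-neutral seller. For *bidder* risk aversion in first-price auctions, Campo et al. (2011) find an optimal rate slower than root-$L$. Faster rates are known in parametric auction models whose support depends on the parameter (Donald and Paarsch, 2002; Hirano and Porter, 2003).

The exponent $s+1/2$ is familiar from randomized integration, where one interpolates and then averages the residual (Bakhvalov, 1959). Krieg, Novak and Sonnleitner (2022) attain it with independent uniform points. Krieg and Sonnleitner (2024) show that such points give $L_2$ approximation of functions with bounded derivatives without logarithmic loss. We borrow both ideas. Here, however, the design law is unknown, the argument of the unknown function is latent, and the parameter is defined through a nonlinear differential equation.

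We also use a small-ball argument in the spirit of Mendelson (2015). Our use of undersmoothed estimators from separate subsamples follows Newey and Robins (2018).

## 2 Model and identification

Each auction has $I\ge2$ bidders with independent private values. We observe the second-highest value $B$ (the winning bid in GQS), the reserve price $R$, the seller's value $W$, and covariates $X=(1,X_-^\top)^\top\in\mathbb R^p$. Here $p=D+1$ and $D\ge1$. The support $\mathcal X$ of $X$ is a given compact set. We fix an integer $s\ge1$ and a constant $M>1$.

### 2.1 Bidders' behavior

Values have conditional CDF $F$, density $f$ and quantile function $x^\top\gamma(\alpha)$. We index quantiles by $t=-\log(1-\alpha)$ and put $g(t)=\gamma(1-e^{-t})$. Let $\mathcal G$ contain all $g$ for which
$$\|\gamma\|_{C^{s+1}[0,1]}\le M\qquad\text{and}\qquad x^\top\gamma'(\alpha)\ge1/M\ \text{ on }[0,1]\times\mathcal X.$$
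Let $\tau_g(r,x)$ be the solution $t\in[0,\infty)$ of $x^\top g(t)=r$, when there is one. The inverse hazard rate $(1-F)/f$ is then
$$\lambda_g(r,x)=x^\top g'(\tau_g(r,x)).$$

**Assumption A1.**

*(i) The observations $(B_l,R_l,W_l,X_l)$, $l\le L$, are i.i.d., and the eigenvalues of $E[XX^\top]$ are at least $1/M$.*

*(ii) The true $g_0$ lies in $\mathcal G$, and the virtual value $r-\lambda_{g_0}(r,x)$ is strictly increasing in $r$.*

*(iii) $P(B\le b\mid X)=\phi(F(b|X))$, where $\phi(a)=Ia^{I-1}-(I-1)a^I$.*

### 2.2 Seller's behavior

The seller has utility $U_\theta$, with $\theta$ in a compact interval $\Theta$. Define
$$m_\theta(r,w)=\frac{U_\theta(r)-U_\theta(w)}{U_\theta'(r)}=\int_w^r\exp\Big(-\int_v^r\frac{U_\theta''}{U_\theta'}\Big)dv.\tag{1}$$

**Assumption A2.**

*(i) The map $(\theta,v)\mapsto U_\theta(v)$ is $C^3$ on $\Theta\times\mathcal O$ for an open interval $\mathcal O$. Also $U_\theta'>0\ge U_\theta''$, and $-U_\theta''/U_\theta'$ is strictly increasing in $\theta$.*

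*(ii) $R$ and $W$ lie in a compact interval $\mathcal K\subset\mathcal O$. The screening level $T=\tau_{g_0}(R,X)$ is well defined, and for some $\theta_0\in\Theta$,*
$$m_{\theta_0}(R,W)=\lambda_{g_0}(R,X)\quad\text{a.s.}\tag{2}$$

Equation (2) is the FOC that characterizes the optimal reserve price (GQS, Proposition 2). By (1), $m_\theta(r,w)$ is strictly increasing in $\theta$ when $w<r$. Since bids identify $g_0$, (2) identifies $\theta_0$, as GQS observe.

### 2.3 Design and rank conditions

**Assumption A3.** *On a given compact interval $\mathcal T=[\underline t,\overline t]$, with $0<\underline t<\overline t$, the law of $T$ given $X=x$ has a density $f_T(\cdot|x)$ such that:*

*(i) $1/M\le f_T\le M$;*

*(ii) $|f_T(t|x)-f_T(t'|x)|\le M|t-t'|^{1/2}$.*

Nothing is required outside $\mathcal T$, and $X$ may be discrete. If screening levels overlap only for some covariate values, the sample can first be restricted to those values.

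Let the components of $\mathsf Q(x)\in\mathbb R^k$ be a basis for the quadratic forms in $x$, viewed as functions on $\mathcal X$. Let $w_{\theta,g}(t,x)$ solve $m_\theta(x^\top g(t),w)=x^\top g'(t)$, and put
$$\zeta_{\theta,g}(t,x)=(\partial_\theta\log m_\theta)\big(x^\top g(t),w_{\theta,g}(t,x)\big),\qquad
\psi_{\theta,g}(t,x)=\begin{pmatrix}\mathsf Q(x)/(x^\top g'(t))^2\\ \zeta_{\theta,g}(t,x)\end{pmatrix}.$$
Write $w_0,\zeta_0,\psi_0$ for their values at $(\theta_0,g_0)$. By A2 and A3(i), these exist on $\mathcal T\times\mathcal X$. They are Lipschitz there because $\partial_wm_\theta<0$.

**Assumption A4.**

*(i) For some $t_0\in\mathcal T$, the eigenvalues of $E[\psi_0(t_0,X)\psi_0(t_0,X)^\top]$ are at least $1/M$.*

*(ii) For some $t_1,t_2\in\mathcal T$, all $u\perp g_0'(t_1)$ and all $v\in\mathbb R^p$,*
$$E\left|\frac{X^\top u}{X^\top g_0'(t_1)}-\frac{X^\top v}{X^\top g_0'(t_2)}\right|\ge\frac{|u|}M.$$

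Moving $g_0$ in a direction $\eta$ changes $\log\lambda_g$ by $\partial_t(x^\top\eta/x^\top g_0')$ to first order. This is a quadratic form divided by $(x^\top g_0')^2$, so A4(i) ensures that it cannot offset a change in $\theta$. By A4(ii), the only direction that leaves $\lambda_g$ unchanged is a shift of $t$.

Call $g_0$ a *location–scale model* on $\mathcal T$ if $g_0(t)=b_0+v(t)b_1$ there, for vectors $b_0,b_1$ and a scalar function $v$. It is a *location model* if one can take $b_1=(1,0,\dots,0)^\top$, and a *scale model* if one can take $b_0=0$.

**Proposition 1.** Suppose A1, A2 and A3(i) hold, utility is CARA or CRRA, and the support of $X_-$ has an interior point.

(i) A4(i) fails for every $M$ if and only if $g_0$ is a location model (under CARA) or a scale model (under CRRA) on $\mathcal T$.

(ii) A4(ii) fails for every $M$ if and only if $g_0$ is a location–scale model on $\mathcal T$.

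## 3 Constrained quantile regression

The first stage imposes the FOC in every auction and asks only for a rough fit to the bids. Let $\epsilon_L=\sqrt{\log L/L}$. Define $\mathcal C_L$ as the set of $(\theta,g)\in\Theta\times\mathcal G$ such that
$$m_\theta(R_l,W_l)=\lambda_g(R_l,X_l)\quad\text{for all }l\le L,\tag{3}$$
$$\sup_{t\ge0}\Big|\frac1L\sum_{l=1}^LX_l\big(\mathbf 1[B_l\le X_l^\top g(t)]-\phi(1-e^{-t})\big)\Big|\le\epsilon_L.\tag{4}$$

Probability statements in Sections 3 and 4 are uniform over all laws satisfying the stated assumptions with fixed $s,M,I,\mathcal X,\mathcal K,\mathcal T$ and utility family. We use outer probability where needed.

**Theorem 1.** Suppose A1, A2, A3(i) and A4(i) hold. Then $(\theta_0,g_0)\in\mathcal C_L$ with probability tending to one, and
$$\sup_{(\theta,g)\in\mathcal C_L}|\theta-\theta_0|=O_p(L^{-1}\log L).$$
If A4(ii) also holds, this supremum is $O_p(L^{-s})$.

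The projection of $\mathcal C_L$ on $\Theta$ is therefore a confidence set with coverage tending to one and diameter $o_p(L^{-1/2})$.

## 4 Risk-aversion estimator

Take disjoint subsamples $\mathcal I_0,\dots,\mathcal I_{k+1}$, each of size $n=\lfloor L/(k+2)\rfloor$. Let $(\tilde\theta,\tilde g)$ be any measurable selection from the set $\mathcal C_n$ computed on $\mathcal I_0$. Put $\tilde\psi=\psi_{\tilde\theta,\tilde g}$ and $\tilde T_l=\tau_{\tilde g}(R_l,X_l)$, omitting observations for which $\tilde T_l$ is undefined.

Let $\chi(t)=(\operatorname{dist}(t,\mathcal T^c)-n^{-1/4})_+$. For $j=1,\dots,k$, define
$$\hat\Omega_j(t)=\sum_{l\in\mathcal I_j}\mathbf 1[t\le\tilde T_l\le t+1/n]\,\tilde\psi(t,X_l)\,\tilde\psi_j(t,X_l)\in\mathbb R^{k+1}.$$
Our weight function, which is zero wherever $\chi$ is, is
$$\hat a(t,x)=\chi(t)\det\big[\hat\Omega_1(t),\dots,\hat\Omega_k(t),\tilde\psi(t,x)\big].$$
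The estimator takes one Newton step on the weighted FOC:
$$\hat\theta=\tilde\theta-\frac{\sum_{l\in\mathcal I_{k+1}}\hat a(\tilde T_l,X_l)\log\{m_{\tilde\theta}(R_l,W_l)/\lambda_{\tilde g}(R_l,X_l)\}}{\sum_{l\in\mathcal I_{k+1}}\hat a(\tilde T_l,X_l)\,\partial_\theta\log m_{\tilde\theta}(R_l,W_l)}.\tag{5}$$
If (5) is undefined, $\hat\theta$ is set arbitrarily.

Each $\hat\Omega_j(t)$ uses a bounded expected number of observations, so it is not consistent. The columns of the determinant are independent, however, so its mean is the determinant of their means. This makes the mean weight orthogonal, up to a small error, to changes in $g$. The noise in the weight averages out over $t$.

**Theorem 2.** Suppose A1–A4 hold. Then
$$\hat\theta-\theta_0=O_p\big(L^{-(s+1/2)}\big).$$

In particular, the interval $\hat\theta\pm L^{-(s+1/2)}\log L$ has coverage tending to one uniformly. The estimator does not require knowledge of $M$. One may use the smallest integer for which $\mathcal C_n$ is nonempty, because these sets increase with $M$.

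## 5 Lower bounds

The lower bounds are local. They hold in arbitrarily small neighborhoods of a fixed law $P_0$, even when the law of $(R,X)$ is known.

**Assumption A5.** *$P_0$ satisfies A1 and A2 with $\theta_0<\max\Theta$, and:*

*(i) $B$ is independent of $(R,W)$ given $X$;*

*(ii) the support of $T$ is a compact interval $\mathcal S\subset(0,\infty)$;*

*(iii) the virtual value has a positive derivative, that is, $x^\top\{2\gamma_0'(\alpha)-(1-\alpha)\gamma_0''(\alpha)\}>0$ on $[0,1]\times\mathcal X$.*

Let $\mathcal N_\varepsilon$ contain the laws constructed as follows. Keep the law of $(R,X)$, and choose $\theta\in\Theta$ and $\gamma$ with $|\theta-\theta_0|+\|\gamma-\gamma_0\|_{C^{s+1}}\le\varepsilon$. With these parameters, solve (2) for $W$ and draw $B$ according to A1(iii) and A5(i).

**Proposition 2.** Suppose A5 holds and $\varepsilon$ is small. Then all laws in $\mathcal N_\varepsilon$ satisfy A1 and A2 for a common enlargement of $M$ and $\mathcal K$. Each part of A3 or A4 that holds at $P_0$, together with A3(i), holds throughout $\mathcal N_\varepsilon$ after a slight shortening of $\mathcal T$.

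Theorems 1 and 2 thus apply uniformly on $\mathcal N_\varepsilon$ whenever they apply at $P_0$. Call $r_L$ a *lower bound at $P_0$* if for each small $\varepsilon>0$ there is $c>0$ such that
$$\liminf_{L\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal N_\varepsilon}P\big(|\check\theta-\theta(P)|\ge c\,r_L\big)\ge\tfrac14,$$
where the infimum is over all estimators.

**Theorem 3.** Suppose A5 holds and $(T,X_-)$ has a bounded Lebesgue density. If $D\ge2$, then $L^{-(s+1/2)}$ is a lower bound at $P_0$. If $D=1$, then $L^{-(s+1/2)}(\log L)^{-s}$ is a lower bound at $P_0$.

**Theorem 4.** Suppose A5 holds. If utility is CARA and $g_0$ is a location model on $\mathcal S$, or utility is CRRA and $g_0$ is a scale model on $\mathcal S$, then $L^{-1/2}$ is a lower bound at $P_0$.

When A3 holds with $\mathcal T=\mathcal S$, these results and Proposition 1 give the table in the Introduction.

## 6 Conclusion

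Exact reserve pricing and linear quantiles together make seller risk aversion estimable at the rate $L^{-(s+1/2)}$ under our conditions, and the exponent cannot be improved. We leave open the logarithmic gap for one covariate and the exact rate in the intermediate location–scale case.

The first stage is a nonconvex feasibility problem, and we have not studied its computation. Our results do not cover random errors in reserve prices or seller values. Since $\mathcal C_L$ is nonempty with probability tending to one under the model, an empty $\mathcal C_L$ is evidence against the specification.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on the sample size, which is taken to be large.

### A. The rank conditions

**Proof of Proposition 1.** (i) Fix $t\in\mathcal T$ and write $\lambda=x^\top g_0'(t)$. The matrix in A4(i) is singular at $t$ if and only if $\lambda^2\zeta_0$ agrees on $\mathcal X$ with a quadratic form.

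For both families, $m_\theta=\omega\int_0^ye^{\theta\ell(v)}dv$, where:

- under CARA, $\omega=1$, $y=r-w$ and $\ell(v)=v$;
- under CRRA, $\omega=r$, $y=1-w/r$ and $\ell(v)=-\log(1-v)$.

The map $y\mapsto z=\int_0^ye^{\theta_0\ell}$ has an analytic inverse on its range, an open interval containing zero. Hence
$$\lambda^2\zeta_0=\omega^2\,\Upsilon(\lambda/\omega),\qquad\Upsilon(z)=z\int_0^{y(z)}\ell e^{\theta_0\ell}=\tfrac12z^3+O(z^4).$$
The analytic function $\Upsilon$ is therefore not a polynomial of degree at most two on any interval.

Write $\omega=x^\top b$, where $b=(1,0,\dots,0)^\top$ under CARA and $b=g_0(t)$ under CRRA. If $g_0'(t)$ is parallel to $b$, then $\lambda^2\zeta_0$ is a multiple of $\omega^2$, and the matrix is singular.

Otherwise, choose a segment in $\mathcal X$ on which $\lambda/\omega$ is not constant. On this segment $\lambda$ and $\omega$ span the affine functions, so every quadratic form in $x$ is a quadratic form in $(\lambda,\omega)$. Singularity would make $\Upsilon$ a polynomial of degree at most two on an interval, a contradiction.

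Thus A4(i) fails exactly when $g_0'(t)$ is parallel to $b$ throughout $\mathcal T$. Integrating gives the location and scale models.

(ii) The model is location–scale exactly when all the vectors $g_0'(t)$ are parallel. In that case a suitable multiple $v$ of $u$ violates A4(ii).

Otherwise, take nonparallel $g_0'(t_1)$ and $g_0'(t_2)$. If the expectation in A4(ii) is zero, then
$$(x^\top u)(x^\top g_0'(t_2))=(x^\top v)(x^\top g_0'(t_1))$$
as polynomials. Unique factorization makes $u$ parallel to $g_0'(t_1)$, so $u=0$ and then $v=0$. The expectation is therefore a norm on the finite-dimensional space of admissible $(u,v)$, which gives A4(ii). ∎

### B. Asymptotic theory for the first stage

#### B.1 Preliminaries

Let $\mathcal T^+=[\underline t/2,2\overline t]$, and let $\mu$ be the measure $dt\times P_X$ on $\mathcal T\times\mathcal X$. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $\mu$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal T$.

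We use two standard facts (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.7.1).

- Over a bounded class with polynomial uniform covering numbers, the expected maximal deviation of sample means is at most $CL^{-1/2}$, whatever the law.
- For $y\le1$, a bounded subset of $C^s(\mathcal T^+)$ has a sup-norm $y$-net of log-cardinality at most $Cy^{-1/s}$.

**Lemma B.1.** Suppose A1, A2 and A3(i) hold. There is a deterministic $\rho_L\to0$ such that, with probability tending to one, $(\theta_0,g_0)\in\mathcal C_L$ and every $(\theta,g)\in\mathcal C_L$ satisfies
$$\sup_{\mathcal T^+}|g-g_0|\le C\epsilon_L,\qquad\sup_{\mathcal T^+}|g'-g_0'|\le C\epsilon_L^{1/2},\qquad|\theta-\theta_0|\le\rho_L.\tag{6}$$

**Proof.** Half-spaces form a VC class. By the first fact, with probability tending to one, the sample means of $X(\mathbf 1[B\le X^\top v]-a)$ are within $\epsilon_L$ of their expectations for all $v\in\mathbb R^p$ and $a\in[0,1]$. On this event $(\theta_0,g_0)\in\mathcal C_L$.

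Take $(\theta,g)\in\mathcal C_L$ and $t\in\mathcal T^+$. Put $v=g(t)-g_0(t)$ and $G=\phi\circ F$. The function $G(\cdot|x)$ is nondecreasing, with slope at least $c$ within distance $c$ of $x^\top g_0(t)$. Since $v$ is bounded,
$$c|v|^2\le v^\top E\big[X\{G(X^\top g(t)|X)-G(X^\top g_0(t)|X)\}\big]\le2\epsilon_L|v|.$$
This is the first bound. The second follows from difference quotients with step $\epsilon_L^{1/2}$, as second derivatives are bounded.

With probability tending to one, some $T_l$ lies in $\mathcal T$. The first bound gives $|\tau_g(R_l,X_l)-T_l|\le C\epsilon_L$. Then (2) and (3) give $|m_\theta-m_{\theta_0}|\le C\epsilon_L^{1/2}$ at $(R_l,W_l)$. Also $R_l-W_l\ge c$, because $m_{\theta_0}(R_l,W_l)\ge c$. Strict monotonicity in $\theta$ and compactness give the third bound. ∎

Call a pair in $\Theta\times\mathcal G$ *local* if it satisfies (6). For such a pair put $\Delta=\theta-\theta_0$, and define $d$ and $q$ on $\mathcal T\times\mathcal X$ by
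$$x^\top g(t+d(t,x))=x^\top g_0(t),\qquad q(t,x)=\log\frac{m_\theta(x^\top g_0(t),w_0(t,x))}{x^\top g'(t+d(t,x))}.$$
Then $|d|\le C\epsilon_L$ and $q=o(1)$ uniformly. If the pair lies in $\mathcal C_L$, then $q(T_l,X_l)=0$ whenever $T_l\in\mathcal T$.

Differentiating the definition of $d$ gives
$$1+\partial_td=\frac{x^\top g_0'(t)}{x^\top g'(t+d)}=e^q\,\frac{m_{\theta_0}}{m_\theta},\qquad\text{so}\qquad\partial_td=q-\Delta\zeta_0+O(q^2+\Delta^2).\tag{7}$$

For a shift $\sigma=O(\epsilon_L)$, put $\eta_\sigma(t)=g(t+\sigma)-g_0(t)$. Then $x^\top g(t+d)-x^\top g(t+\sigma)=-x^\top\eta_\sigma(t)$. Consequently
$$|d-\sigma|\asymp|x^\top\eta_\sigma(t)|,\qquad d-\sigma=-\frac{x^\top\eta_\sigma(t)}{x^\top g'(t+\sigma)}+O(\|\eta_\sigma\|_\infty^2).\tag{8}$$

#### B.2 Additional lemmas

We maintain A1, A2 and A3(i).

**Lemma B.2.** Let $(\theta,g)$ be local and $\sigma=O(\epsilon_L)$. Suppose $|A(t,x)|\le C$, and $A(\cdot,x)$ is $K$-Lipschitz and vanishes at the endpoints of $\mathcal T$. Suppose also that
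$$E\big[A(t,X)\,\mathsf Q(X)/(X^\top g'(t+\sigma))^2\big]=0\quad\text{for all }t\in\mathcal T.$$
Then
$$|\langle A,q\rangle-\Delta\langle A,\zeta_0\rangle|\le C\big(K\|\eta_\sigma\|_\infty^2+\|q\|_2^2+\Delta^2\big).$$

**Proof.** Let $d_1=-x^\top\eta_\sigma(t)/x^\top g'(t+\sigma)$. Its $t$-derivative is a quadratic form in $x$ divided by $(x^\top g'(t+\sigma))^2$. Hence $\langle A,\partial_td_1\rangle=0$. Integration by parts and (8) give
$$|\langle A,\partial_td\rangle|=|\langle\partial_tA,\ d-\sigma-d_1\rangle|\le CK\|\eta_\sigma\|_\infty^2.$$
Now apply (7). ∎

**Lemma B.3.** Let $(\theta,g)$ be local.

(i) Under A4(i), $|\Delta|\le C(\|q\|_1+\|\eta_\sigma\|_\infty^2)$ for any $\sigma=O(\epsilon_L)$.

(ii) Under A4, there is $\sigma=O(\epsilon_L)$ such that $|\Delta|+\|\eta_\sigma\|_\infty\le C\|q\|_1$.

**Proof.** (i) Since $\psi_0$ is Lipschitz, there is an interval $\mathcal T_0\subset\mathcal T$ of length $c$ on which the eigenvalues of $E[\psi_0\psi_0^\top]$ exceed $c$. Let $\psi$ be $\psi_0$ with its first $k$ components replaced by $\mathsf Q(x)/(x^\top g'(t+\sigma))^2$. By (6), $\psi=\psi_0+o(1)$.

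Let $A$ be $\operatorname{dist}(t,\mathcal T_0^c)$ times the last component of $E[\psi(t,X)\psi(t,X)^\top]^{-1}\psi(t,x)$, and zero outside $\mathcal T_0$. Lemma B.2 applies with $K\le C$, and $\langle A,\zeta_0\rangle\ge c$. The claim follows because $\|q\|_2^2\le C\|q\|_1$ and $\Delta=o(1)$.

(ii) The function $\sigma\mapsto g_0'(t_1)^\top\eta_\sigma(t_1)$ is $O(\epsilon_L)$ at zero and has derivative at least $c$ nearby. It therefore has a root $\sigma=O(\epsilon_L)$, which we use.

Put $\beta=\|q\|_1+|\Delta|$. Integrating (7) gives $E|d(t,X)-d(t_1,X)|\le C\beta$ for all $t\in\mathcal T$. Since $E|X^\top v|\asymp|v|$, the first part of (8) yields
$$\|\eta_\sigma\|_\infty\le C(|\eta_\sigma(t_1)|+\beta).$$
By (6) and (8), $d-\sigma=-x^\top\eta_\sigma/x^\top g_0'+o(\|\eta_\sigma\|_\infty)$. Apply A4(ii) with $u=\eta_\sigma(t_1)$ and $v=\eta_\sigma(t_2)$ to get
$$|\eta_\sigma(t_1)|\le C\beta+o(\|\eta_\sigma\|_\infty).$$
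Thus $\|\eta_\sigma\|_\infty\le C\beta$. Combine this with (i) and $\|\eta_\sigma\|_\infty=o(1)$. ∎

**Lemma B.4.** With probability tending to one, every local pair in $\mathcal C_L$ satisfies
$$\mu(|q|>y)\le C(y^{-1/s}+\log L)/L\quad\text{for all }y\ge L^{-s}.$$

**Proof.** Only $y\le1$ matters. Because $g''$ is bounded, the map from local pairs to $q$ is Lipschitz from $\mathbb R\times C^1(\mathcal T^+)$ to the sup norm. By the second standard fact, applied to $g'$, these residuals have a $y$-net of log-cardinality at most $Cy^{-1/s}$.

Fix such a net for each dyadic $y\in[L^{-s}/4,1]$. Suppose a net element $q^*$ has $\mu(|q^*|>y)>C_1(y^{-1/s}+\log L)/L$. By A3(i), the sample misses the set $\{|q^*|>y\}$ with probability at most $\exp\{-C_1(y^{-1/s}+\log L)/M\}$. For large $C_1$, a union bound shows that the sample hits all such sets with probability tending to one.

If $q$ vanishes on the sample, its nearest net element $q^*$ is at most $y$ in absolute value there. Hence
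$$\mu(|q|>2y)\le\mu(|q^*|>y)\le C_1(y^{-1/s}+\log L)/L.$$
Monotonicity in $y$ completes the proof. ∎

**Lemma B.5.** There is a random variable $1\le Z_L=O_p(1)$ such that every $b\in C^s(\mathcal T;\mathbb R^p)$ with $\|b^{(s)}\|_\infty\le C$ satisfies
$$\|b\|_2\le Z_L\Big(L^{-s}+\max_{l:T_l\in\mathcal T}|X_l^\top b(T_l)|\Big).$$

**Proof.** Denote the quantity in parentheses by $\beta$. Extend the sample to an infinite sequence and use its first $N$ terms, where $N$ is an independent Poisson variable with mean $L/2$. Then $P(N>L)\to0$.

Split $\mathcal T$ into $L$ equal cells. The configurations of points in different cells are independent, and each cell's count has mean at least $c$.

For a point with relative position $u\in[0,1]$ in its cell, put $v=(1,u,\dots,u^{s-1})^\top\otimes X\in\mathbb R^{ps}$. By A1(i) and A3(i), the eigenvalues of $E[vv^\top]$, conditional on the cell, exceed $c$. For $ps$ independent such points,
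$$E\big[\det[v_1,\dots,v_{ps}]^2\big]=(ps)!\,\det E[vv^\top]\ge c.$$
The determinant is bounded. So, with probability at least $c_1>0$, a cell contains $ps$ points whose determinant exceeds $c_1$ in absolute value. Call such a cell good.

In a good cell $j$, expand $b$ to degree $s-1$ in $u$. The coefficient vector has inner product $O(\beta)$ with each of these $ps$ vectors, so it is $O(\beta)$. Taylor's theorem then gives $|b|\le C(1+|i-j|)^s\beta$ on any cell $i$.

Let $D_i$ be the distance in cells from cell $i$ to the nearest good cell, with $D_i=L$ if there is none. Then $P(D_i>r)\le(1-c_1)^r$. Take $Z_L^2=CL^{-1}\sum_i(1+D_i)^{2s}$, which has bounded mean. Reset $Z_L=\infty$ if $N>L$ or no cell is good, events whose probability tends to zero. ∎

#### B.3 Proof of Theorem 1

Work on the events of Lemmas B.1 and B.4. Integrating the tail bound gives
$$\|q\|_1\le CL^{-s}+\frac CL\int_{L^{-s}}^1(y^{-1/s}+\log L)\,dy\le\frac{C\log L}L.$$
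Lemma B.3(i) with $\sigma=0$, together with (6), proves the first rate.

Now assume A4(ii). Take $\sigma$ from Lemma B.3(ii) and put $\Lambda=|\Delta|+\|\eta_\sigma\|_\infty\le C\|q\|_1$. By (8),
$$m_\theta(x^\top g_0(t),w_0)-x^\top g'(t+d)=-x^\top\eta_\sigma'(t)+O(\Lambda).$$
The left side vanishes at the sample points and has the same order as $q$. Lemma B.5, applied to $\eta_\sigma'$, therefore gives
$$\|q\|_2\le CZ_L(L^{-s}+\|q\|_1).\tag{9}$$

Put $y=\|q\|_1/(2|\mathcal T|)$, and suppose $y\ge L^{-s}$. By the Cauchy–Schwarz inequality and (9),
$$\tfrac12\|q\|_1\le\|q\|_2\,\mu(|q|>y)^{1/2}\le CZ_L\|q\|_1\,\mu(|q|>y)^{1/2}.$$
Lemma B.4 then implies $cL/Z_L^2\le y^{-1/s}+\log L$. Hence $y\le CZ_L^{2s}L^{-s}$ with probability tending to one. In either case $\|q\|_1=O_p(L^{-s})$, and so
$$\sup_{\mathcal C_L}\big(|\Delta|+\|\eta_\sigma\|_\infty+\|q\|_2\big)=O_p(L^{-s}).\tag{10}$$
This proves the second rate. ∎

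### C. Asymptotic theory for the risk-aversion estimator

**Proof of Theorem 2.** Let $\Delta,d,q,\sigma$ refer to $(\tilde\theta,\tilde g)$. By (10), it suffices to condition on $\mathcal I_0$ and assume that this pair is local, with
$$|\Delta|+\|\eta_\sigma\|_\infty+\|q\|_2\le C_0n^{-s}$$
for an arbitrary fixed $C_0$. Constants may now depend on $C_0$. By (7) and (8),
$$|d-\sigma|\le Cn^{-s},\qquad|\partial_td|\le C(|q|+n^{-s})=o(1).\tag{11}$$
By the implicit function theorem, $\tilde\psi$ exists on $\mathcal T\times\mathcal X$, is Lipschitz in $t$, and equals $\psi_0+o(1)$.

*Step 1: the mean weight.* Let $\mathcal T^-$ contain the points at distance at least $n^{-1/4}/2$ from $\mathcal T^c$. Since $|d|\le C\epsilon_n$ and $\tau_{\tilde g}$ increases in $r$, the event $\tilde T\in\mathcal T^-$ implies $T\in\mathcal T$ and $\tilde T=T+d(T,X)$. On $\mathcal T^-$, the conditional density $\tilde f$ of $\tilde T$ thus satisfies
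$$\tilde f(t+d\,|x)(1+\partial_td)=f_T(t|x).\tag{12}$$
The first identity in (7) shows that $\partial_td$ is Lipschitz in $t$. Hence $c\le\tilde f\le C$, and $\tilde f$ is Hölder of order $1/2$.

Put $\bar f(t|x)=n\int_t^{t+1/n}\tilde f(u|x)\,du$. This function is within $Cn^{-1/2}$ of $\tilde f$ and is $Cn^{1/2}$-Lipschitz. For $t$ in the support of $\chi$, the mean of $\hat\Omega_j(t)$ is the $j$th column $\Omega_j(t)$ of
$$\Omega(t)=E\big[\bar f(t|X)\,\tilde\psi(t,X)\tilde\psi(t,X)^\top\big].$$
By independence and multilinearity,
$$\bar a(t,x):=E\hat a(t,x)=\chi(t)\det[\Omega_1(t),\dots,\Omega_k(t),\tilde\psi(t,x)].$$
It follows that
$$E[\bar a(t,X)\bar f(t|X)\tilde\psi_j(t,X)]=\chi(t)\det[\Omega_1(t),\dots,\Omega_k(t),\Omega_j(t)].$$
This is zero for $j\le k$, and equals $\chi(t)\det\Omega(t)$ for $j=k+1$. The determinant $\det\Omega$ is nonnegative, and it is at least $c$ on the interval $\mathcal T_0$ from Lemma B.3, wherever $\chi>0$.

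Put $A(t,x)=\bar a(t+\sigma,x)\bar f(t+\sigma|x)$. Then
$$J:=\langle A,\zeta_0\rangle=\int\chi\det\Omega+o(1)\ge c.$$
Lemma B.2 applies with $K=Cn^{1/2}$. Since $s\ge1$,
$$\langle A,q\rangle=J\Delta+O(n^{1/2-2s})=J\Delta+O(n^{-s-1/2}).\tag{13}$$

*Step 2: bias.* For a function $y$ on $\mathcal T\times\mathcal X$, let
$$S(y)=\frac1n\sum_{l\in\mathcal I_{k+1}}\hat a(\tilde T_l,X_l)\,y(T_l,X_l).$$
Its mean is $\int\bar a(t+d,x)f_T(t|x)\,y\,d\mu$. The function $\bar a$ is bounded and $Cn^{1/2}$-Lipschitz. So (11) and (12) give
$$|\bar a(t+d,x)f_T(t|x)-A(t,x)|\le C(n^{-1/2}+|q|).$$
Therefore $|ES(y)-\langle A,y\rangle|\le Cn^{-1/2}\|y\|_2$.

*Step 3: variance.* Each entry of $\hat\Omega_j(t)$ is a sum of $n$ i.i.d. bounded terms, each nonzero with probability at most $C/n$. Its mean is bounded. Its covariance with any entry of $\hat\Omega_j(t')$ is at most
$$C\big(\mathbf 1[|t-t'|\le1/n]+1/n\big)\tag{14}$$
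in absolute value.

Expand the determinant into products with one factor from each subsample. By independence, (14) also bounds $|\operatorname{Cov}(\hat a(t,x),\hat a(t',x'))|$. In particular $E\hat a(t,x)^2\le C$, so $E\operatorname{Var}(S(y)\mid\hat a)\le C\|y\|_2^2/n$.

Next, let primes denote an independent observation, and set $y=0$ when $\tilde T$ is outside the support of $\chi$. Then
$$\operatorname{Var}E[S(y)\mid\hat a]\le CE\Big[|yy'|\big(\mathbf 1[|\tilde T-\tilde T'|\le1/n]+1/n\big)\Big]\le C\|y\|_2^2/n,$$
using $2|yy'|\le y^2+y'^2$ and $\tilde f\le C$. Together with Step 2, this gives
$$S(y)=\langle A,y\rangle+O_p(n^{-1/2}\|y\|_2).$$

*Step 4: conclusion.* The numerator of (5), divided by $n$, is $S(q)$. By (13), it equals $J\Delta+O_p(n^{-s-1/2})$. The denominator, divided by $n$, is $S(y)$ for some $y=\zeta_0+O(\Delta)$. It equals $J+O_p(n^{-1/2})$. Their ratio is $\Delta+O_p(n^{-s-1/2})$, and $n\asymp L$. ∎

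### D. Lower bounds

#### D.1 Preliminaries

**Proof of Proposition 2.** The strict inequalities in A5(iii) and $x^\top\gamma_0'>0$ survive small $C^2$ perturbations. Since $\mathcal S$ is compact in $(0,\infty)$ and $\partial_wm_\theta<0$, (2) has a solution uniformly close to the original $W$. This gives A1 and A2.

The new screening level is $T+d$. Here $d$ and $\partial_td$ are small, and $\partial_td$ is Lipschitz in $t$. The change of variables (12) therefore preserves each part of A3 on a slightly shorter interval.

Finally, A4(i) says that a matrix is positive definite. A4(ii) says that an expectation is positive on the compact set $\{|(u,v)|=1,\ u\perp g_0'(t_1)\}$. By continuity, both properties survive small changes in $(\theta_0,\gamma_0)$ and in $t_0,t_1,t_2$. ∎

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose two mixtures of sample laws have risk parameters $\theta_0$ and $\theta_0+\delta$, and total variation distance (TV) at most $1/2$. Then every estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them.

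**Lemma D.1.** Let $\xi\in\mathbb R^m$ have independent coordinates with density $\cos^2(\pi y/2)$ on $[-1,1]$. The following hold with an absolute constant $C$.

(i) For a fixed vector $v$, $\mathrm{TV}(\xi+v,\xi)\le C|v|$.

(ii) Let $v(\xi)=\sum_lK_lN_l(\xi)$, for fixed vectors $K_l$ and $C^1$ functions with $|N_l|,|\nabla N_l|\le\beta$ on $\mathbb R^m$. If $b:=\beta\sum_l|K_l|_1\le1/2$, then $\mathrm{TV}(\xi+v(\xi),\xi)\le Cb$.

**Proof.** (i) The square root of the coordinate density has a square-integrable derivative. A shift by $v_i$ thus has squared Hellinger distance at most $Cv_i^2$. These distances are subadditive over coordinates.

(ii) The nuclear norm of $\nabla v$ is at most $b$, and so is the sum of the moduli of its eigenvalues. For $\rho\in[0,1]$, the map $\Phi_\rho=\mathrm{id}+\rho v$ is therefore a diffeomorphism with $1-b\le\det\nabla\Phi_\rho\le e^b$. Writing $\Pi$ for the density of $\xi$,
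$$\int|\Pi\circ\Phi_1-\Pi|\le\sum_i\sup|v_i|\int_0^1\!\!\int|\partial_i\Pi|\circ\Phi_\rho\,d\xi\,d\rho\le Cb.$$
Hence $2\,\mathrm{TV}=\int|(\Pi\circ\Phi_1)\det\nabla\Phi_1-\Pi|\le Cb$. ∎

#### D.2 Proofs of results

**Proof of Theorem 3.** The data contain $L$ exact equations, so a change in $\theta$ must be concealed in all of them at once.

*Step 1: the prior.* Let $\kappa\in(0,1)$ be a small constant. The constants $C$ below do not depend on it. Put $h=\kappa/L$ if $p\ge3$, and $h=\kappa/(L\log L)$ if $p=2$. Define
$$b_i(u)=2^{-i}u^i(1-u^2)_+^{s+2},\qquad H_\xi(u)=\sum_j\sum_{i=0}^{2L}\xi_{ji}\,b_i(u-j),$$
$$g_\xi(t)=g_0(t)+a_0h^{s+1}H_\xi(t/h).$$
Here $j$ runs over the integers within distance one of $\mathcal S/h$. The vectors $\xi_{ji}\in\mathbb R^p$ together form a vector $\xi$ distributed as in Lemma D.1.

Since $\sum_i\|b_i\|_{C^{s+1}}<\infty$, a small fixed $a_0>0$ ensures $\|\gamma_\xi-\gamma_0\|_{C^{s+1}}\le\varepsilon/2$. Put $\delta=a_0\kappa h^sL^{-1/2}$. For $\iota=0,1$, consider the mixture over $\xi$ of the sample laws with parameters $(\theta_0+\iota\delta,g_\xi)$. It suffices to show that these mixtures are within $1/2$ in TV.

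The conditional density of a bid is
$$I(I-1)F^{I-2}(1-F)^2/\lambda_g,\qquad F=1-e^{-\tau_g}.\tag{15}$$
Replacing $g_\xi$ by $g_0$ changes it by $O(h^s)$. We may therefore draw all bids from $g_0$, at a cost of $CLh^s\le C\kappa$ in TV. It remains to compare the laws of $(W_l)$ given the design $(R_l,X_l)_{l\le L}$.

*Step 2: reduction to a nearly linear model.* Put $T_l=\tau_{g_0}(R_l,X_l)$ and $u_l=T_l/h$. Given the design, observing $W_l$ is equivalent to observing
$$Y_l=\frac{m_{\theta_0}(R_l,W_l)-X_l^\top g_0'(T_l)}{a_0h^s}.$$
Define a matrix $\mathbf A$ by $(\mathbf A\xi)_l=X_l^\top H_\xi'(u_l)$. We claim that under hypothesis $\iota$,
$$Y=\mathbf A\xi+\iota\kappa L^{-1/2}z+N^\iota(\xi),\tag{16}$$
where $z$ does not depend on $\xi$, $|z_l|\le C$, and $|N_l^\iota|+|\nabla N_l^\iota|\le Ch$.

Let the coordinates of $\xi$ range over $[-2,2]$, and put $t_l(\xi)=\tau_{g_\xi}(R_l,X_l)$. By implicit differentiation, $t_l-T_l$ and its gradient are $O(h^{s+1})$. Now
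$$\lambda_{g_\xi}(R_l,X_l)=X_l^\top g_0'(t_l)+a_0h^sX_l^\top H_\xi'(t_l/h).$$
Replacing $t_l$ by $T_l$ changes the first term and its gradient by $O(h^{s+1})$. It changes the second term and its gradient by $O(h^{2s})$. This proves (16) for $\iota=0$.

If $m_{\theta_0+\delta}(R_l,w)=\lambda$, then $m_{\theta_0}(R_l,w)=\lambda+\delta z_l(\lambda)$, where
$$z_l(\lambda)=-\int_0^1\partial_\theta m_{\theta_0+\rho\delta}(R_l,w)\,d\rho.$$
This function and its derivative are bounded. So $z_l(\lambda_{g_\xi})-z_l(\lambda_{g_0})$ and its gradient are $O(h^s)$. This proves (16) for $\iota=1$, with $z_l=z_l(\lambda_{g_0})$.

To define $N^\iota$ for all $\xi$, compose each coordinate with a smooth 1-Lipschitz map into $[-2,2]$ that fixes the points of $[-1,1]$.

*Step 3: a right inverse for $\mathbf A$.* The $u_l$ are almost surely distinct. Fix $l$. Call $i\ne l$ a neighbor if $|u_i-u_l|\le2$, and let $\nu_l$ be the number of neighbors. Translate the $u$-axis by the integer $j(l)$ nearest to $u_l$, so that $|u_l|\le1/2$.

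We build a matrix polynomial $\mathbf E(u)$ from rank-one factors, as in classical tangential interpolation (Ball, Gohberg and Rodman, 1990). Start from the identity. For each neighbor $i$ in turn, let $\mathbf P_i$ be the orthogonal projection on a line containing the current vector $\mathbf E(u_i)^\top X_i$. Multiply $\mathbf E(u)$ on the right by
$$\mathrm{Id}-\mathbf P_i+(u-u_i)\mathbf P_i.$$
The final polynomial does not depend on $X_l$, has degree at most $\nu_l$, and satisfies
$$X_i^\top\mathbf E(u_i)=0\ \text{ for each neighbor }i,\qquad|\det\mathbf E(u_l)|=\prod_i|u_l-u_i|.$$
Products here run over neighbors. Also $\|\mathbf E(u)\|\le5^{\nu_l}$ for complex $|u|\le2$.

Put $c_l=\mathbf E(u_l)^\top X_l/|\mathbf E(u_l)^\top X_l|^2$ and $\omega(u)=(u-u_l)^2\prod_i(u-u_i)^2$. Define
$$\Psi(u)=\int_{-1}^u\Big(\frac{1-v^2}{1-u_l^2}\Big)^{s+1}\big(\mathbf E(v)c_l-\omega(v)\beta_l\big)\,dv,$$
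with $\beta_l\in\mathbb R^p$ chosen so that $\Psi(1)=0$. Jensen's inequality gives
$$\int_{-1/2}^{1/2}\omega\ge\exp\int_{-1/2}^{1/2}\log\omega\ge(2e)^{-2(\nu_l+1)},$$
so $|\beta_l|\le C^{\nu_l+1}|c_l|$.

We have $X_l^\top\Psi'(u_l)=1$, and $X_i^\top\Psi'(u_i)=0$ for every neighbor. Moreover, $\Psi$ is $(1-u^2)^{s+2}$ times a polynomial of degree at most $2\nu_l+1\le2L$. By Cauchy's estimate on $|u|=2$, the $i$th coefficient of that polynomial has norm at most $2^{-i}C^{\nu_l+1}|c_l|$.

Hence $\Psi\mathbf 1_{[-1,1]}$, translated back, equals $H_{K_l}$ for a vector $K_l$ supported on block $j(l)$, with
$$|K_l|_1\le C^{\nu_l+1}|c_l|.\tag{17}$$
The matrix $\mathbf K$ with columns $K_l$ satisfies $\mathbf A\mathbf K=\mathrm{Id}$.

*Step 4: the size of the inverse.* Let $Z=\sum_l(\nu_l+1)|K_l|_1^2$. For an invertible matrix $\mathbf E$, substitute $y=\rho(1,x_-^\top)^\top$ in the Gaussian integral $\int e^{-|\mathbf E^\top y|^2}dy$. This gives
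$$\int_{\mathbb R^D}|\mathbf E^\top x|^{-p}\,dx_-=\frac C{|\det\mathbf E|}.$$
By Hölder's inequality, $\int_{\mathcal X}|\mathbf E^\top x|^{-2}dx_-\le C|\det\mathbf E|^{-2/p}$.

Now use (17) and $|c_l|=|\mathbf E(u_l)^\top X_l|^{-1}$. Bound the density of the $l$th design point by a constant, and integrate over its covariates first. Independence of the other points gives
$$E[(\nu_l+1)|K_l|_1^2]\le C\int_{\mathcal S}E\prod_{i\ne l:\,|T_i-t|\le2h}C\Big|\frac{T_i-t}h\Big|^{-2/p}dt\le C\Big(1+Ch\int_{-2}^2|u|^{-2/p}du\Big)^{L}.$$
For $p\ge3$ this is bounded.

For $p=2$, restrict to the event that all distances $|u_i-u_l|$, $i\neq l$, exceed $L^{-2}$. Its complement has probability $O(h)$. The last integral is then replaced by $O(\log L)$, and the bound is again a constant because $Lh\log L=\kappa$.

In both cases, Markov's inequality gives $Z\le CL$ with probability at least $0.9$.

*Step 5: conclusion.* Observations with the same $j(l)$ are mutual neighbors. On the event $Z\le CL$, the Cauchy–Schwarz inequality therefore gives
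$$|\mathbf Kz|^2\le CZ\le CL,\qquad\sum_l|K_l|_1\le\sqrt{LZ}\le CL.$$
By (16),
$$Y=\mathbf A\big(\xi+\mathbf KN^\iota(\xi)+\iota\kappa L^{-1/2}\mathbf Kz\big).$$
For small $\kappa$, Lemma D.1 shows that under either hypothesis the law of $Y$ is within $C(hL+\kappa)\le C\kappa$ of the law of $\mathbf A\xi$. The two mixtures are thus within $0.1+C\kappa\le1/2$ in TV. ∎

**Proof of Theorem 4.** Use the notation of Appendix A. In both cases, $\lambda/\omega$ is a $C^s$ function of $T$ alone, and hence so is $y$. Thus
$$\frac{m_{\theta_0+\delta}(R,W)}{m_{\theta_0}(R,W)}=1+\delta\varrho_\delta(T),$$
where $\varrho_\delta$ is bounded in $C^s(\mathcal S)$ uniformly in small $\delta$. Extend $\varrho_\delta$, with bounded $C^s$ norm, to vanish outside a fixed compact subset of $(0,\infty)$. Put
$$\Phi(t)=\int_0^t\frac{du}{1+\delta\varrho_\delta(u)},\qquad g=g_0\circ\Phi^{-1}.$$
Then $\lambda_g=(1+\delta\varrho_\delta\circ\tau_{g_0})\lambda_{g_0}$. The pair $(\theta_0+\delta,g)$ therefore generates exactly the same $(R,W,X)$ as $(\theta_0,g_0)$.

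The map $\Phi$ is the identity near zero and a translation by $O(\delta)$ for large $t$. On the $\alpha$ scale it is affine near both endpoints, and it tends to the identity in $C^{s+1}[0,1]$. Hence $\gamma\to\gamma_0$ in $C^{s+1}$, and the new law lies in $\mathcal N_\varepsilon$ for small $\delta$.

Each of $F$, $1-F$ and $\lambda_g$ in (15) changes by a factor $1+O(\delta)$, uniformly. The squared Hellinger distance between the sample laws is thus $O(L\delta^2)$. Take $\delta=cL^{-1/2}$ with $c$ small. ∎
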